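\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sd}{\mathrm{sd}}

\title{Quadratic, superlinear and sublinear convergence of the stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programming problems}
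\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamakawa proved that the stabilized sequential quadratic semidefinite programming (SQSDP) method, with the KKT residual as its stabilization parameter, converges quadratically under the strict Robinson constraint qualification and the second-order sufficient condition (SOSC). We study the same algorithm under the SOSC without any constraint qualification. It still converges locally to a KKT point, and its worst-case speed is governed by the singularity degree of the multiplier set. For degree zero the convergence is Q-quadratic. For degree one it is superlinear with R-order $(1+\sqrt{37})/6$, and this order is best possible. For higher degrees we prove a polynomial rate, and we show that superlinear convergence is lost: on a problem of degree two with a unique multiplier and a positive definite Hessian, the error can decay like $k^{-3}$. We also prove that the one-step quadratic estimate holds if and only if the multiplier mapping is calm.
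\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{NSDP}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\qquad\text{subject to}\quad g(x)=0,\quad X(x)\succeq O.
\end{equation}
Here $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and $X\colon\R^n\to\S^d$ are of class $C^2$, $\S^d$ is the space of real symmetric matrices of order $d$, and $\S^d_+$ is its positive semidefinite cone.

Stabilized sequential quadratic programming (SQP) was introduced by Wright \cite{Wr98} for nonlinear programs with nonunique multipliers, and was developed by Hager \cite{Ha99} and Fischer \cite{Fi02}. Fern\'andez and Solodov \cite{FeSo10} proved that the second-order sufficient condition (SOSC) alone gives superlinear convergence. Recently, Hang and Sarabi \cite{HaSa26} extended this theorem to piecewise linear-quadratic composite problems, and Wu, Wang and Hu \cite{WuWaHu26} studied the rate of the primal sequence. In these polyhedral settings, the SOSC makes the Karush--Kuhn--Tucker (KKT) residual proportional to the distance from the KKT set.

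For NSDP, Yamakawa and Okuno \cite{YaOk22} proposed a globally convergent stabilized sequential quadratic semidefinite programming (SQSDP) method. The work closest to ours is that of Yamakawa \cite{Ya22}, who took the KKT residual as the stabilization parameter and proved superlinear and quadratic convergence under the SOSC and the strict Robinson constraint qualification (SRCQ). See \cite{Ya26} for problems in Banach spaces. The SRCQ forces the multiplier to be unique. Fast convergence in the degenerate case is posed as an open problem in \cite{Ya22}, and the same gap is noted in \cite{HaSa26}. The obstacle is that, for the semidefinite cone, the SOSC does not give a Lipschitz error bound for the KKT system. One also needs calmness of the multiplier mapping or a similar condition \cite{LiPa18,MoSa19,ZhZh18}.

Our aim is to describe the algorithm of \cite{Ya22}, with no change to its subproblem or its parameter, when the SRCQ is dropped. Theorem~\ref{th:main} shows that the SOSC suffices for local convergence to a KKT point $\bar v$. The rate depends on the singularity degree $\sd$ of the multiplier set, which satisfies
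\[
\sd\le d-\rank X(x^*)-\rank Z
\]
for every multiplier $(y,Z)$ at the solution $x^*$. With exact or sufficiently accurate Hessians, the results are as follows.
\begin{itemize}
\item If $\sd=0$, or more generally if the multiplier mapping is calm, the convergence is Q-quadratic. This contains the main theorem of \cite{Ya22}. Calmness is also necessary for the one-step quadratic estimate (Theorem~\ref{th:calm}).
\item If $\sd=1$, the R-order is at least $(1+\sqrt{37})/6\approx1.18$, and this number cannot be increased (Theorem~\ref{th:examples}(a)). More generally, a H\"older error bound for the multipliers with any exponent greater than $1/3$ gives an explicit R-order greater than one.
\item If $\sd\ge2$, then $\|v_k-\bar v\|=\OO(k^{-1/(2^{\sd}-3)})$. Already for $\sd=2$ the convergence can be sublinear, even under Robinson's constraint qualification (RCQ) with a unique multiplier (Theorem~\ref{th:examples}(b)).
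\end{itemize}
For this algorithm, the question in \cite{Ya22} therefore has a positive answer up to degree one and a negative answer at degree two.

Section~\ref{sec:pre} collects optimality conditions and error bounds for multipliers. Section~\ref{sec:method} recalls the algorithm, and Section~\ref{sec:local} proves its convergence. Section~\ref{sec:sharp} treats sharpness, and Section~\ref{sec:conclusion} concludes.

We use the following notation. Matrix spaces carry the trace inner product, product spaces carry the sum of the inner products, and $\|\cdot\|$ is the induced norm. The closed ball with center $a$ and radius $\delta$ is $B(a,\delta)$, and $\P_S$ is the projection onto a closed convex set $S$. A prime on a mapping denotes its derivative. The letters $c$ and $C$ stand for positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A sequence converges with R-order at least $q>1$ if its error is at most $C\exp(-cq^k)$.

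\section{Preliminaries}\label{sec:pre}

\subsection{Optimality conditions for NSDP}

Put $G:=(g,X)$ and $\K:=\{0\}\times\S^d_+$. The dual cone is $\K^*=\R^m\times\S^d_+$, and we identify an element of $\K$ with its matrix part. For $\lambda=(y,Z)$ and $v=(x,\lambda)$, define
\begin{align*}
L(v)&:=f(x)-\ip{\lambda}{G(x)},\\
\sigma(v)&:=\|\nabla_xL(v)\|+\|g(x)\|+\|X(x)-\P_{\S^d_+}(X(x)-Z)\|.
\end{align*}
The KKT points are the zeros of $\sigma$. We fix a KKT point $v^*=(x^*,\lambda^*)$, where $\lambda^*=(y^*,Z^*)$, and write
\[
G^*:=G(x^*),\qquad X^*:=X(x^*),\qquad Q:=\nabla^2_{xx}L(v^*).
\]
The multiplier set $\M:=\{\lambda;\ \sigma(x^*,\lambda)=0\}$ is closed and convex. Let $D(v):=\dist(v,\{x^*\}\times\M)$. Since $\sigma$ is locally Lipschitz continuous,
\begin{equation}\label{sigmaD}
\sigma(v)\le CD(v)\quad\text{near }v^*.
\end{equation}
After an orthogonal change of basis, $X^*=\diag(X^*_{11},O)$ with $X^*_{11}\succ O$. Up to the end of Section~\ref{sec:local}, the subscripts $11$, $12$, $21$, $22$ refer to this block partition.

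\begin{definition}
Let $\mathcal T$ be the tangent cone of $\S^d_+$ at $X^*$, and define
\begin{gather*}
\mathcal C:=\{h\in\R^n;\ \ip{\nabla f(x^*)}{h}=0,\ g'(x^*)h=0,\ X'(x^*)h\in\mathcal T\},\\
\mathcal H(h):=2\ip{Z^*_{22}}{A_{21}(X^*_{11})^{-1}A_{12}},\quad\text{where }A:=X'(x^*)h.
\end{gather*}
The SOSC holds at $v^*$ if $\ip{Qh}{h}+\mathcal H(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.
\end{definition}

This is the inequality assumed in \cite{Ya22}. It is imposed at the single multiplier $\lambda^*$.

\subsection{Perturbed KKT conditions}

We call $(v,W)$ a \emph{complementary pair} if $v=(x,\lambda)$, $\lambda\in\K^*$, $W\in\K$ and $\ip{\lambda}{W}=0$. To such a pair we attach
\begin{equation}\label{rsE}
e:=\|x-x^*\|,\quad r:=\nabla_xL(v),\quad s:=W-G(x),\quad E:=(e^2+\|r\|^2+\|s\|^2)^{1/2}.
\end{equation}
Since $W=\P_{\S^d_+}(W-Z)$ and projections are nonexpansive,
\begin{equation}\label{sigmars}
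\sigma(v)\le\|r\|+3\|s\|.
\end{equation}
Conversely, for an arbitrary $v=(x,y,Z)$ put $\widehat W:=\P_{\S^d_+}(X(x)-Z)$, $\widehat Z:=\P_{\S^d_+}(Z-X(x))$ and $\widehat\lambda:=(y,\widehat Z)$. Then $((x,\widehat\lambda),\widehat W)$ is a complementary pair and $\widehat Z-Z=\widehat W-X(x)$. Hence
\begin{equation}\label{hat}
\|\widehat W-G(x)\|\le\sigma(v),\qquad\|\widehat\lambda-\lambda\|\le\sigma(v).
\end{equation}

\subsection{Error bounds for the multiplier set}

\begin{definition}
Let $p\ge1$. Condition EB$(p)$ holds if $\dist(\lambda,\M)\le C\sigma(x^*,\lambda)^{1/p}$ for all $\lambda$ near $\lambda^*$.
\end{definition}

We refer to EB$(1)$ as calmness of the multiplier mapping; cf.\ \cite{MoSa19}. By the Lipschitz continuity of $\sigma$, EB$(p)$ implies
\begin{equation}\label{EBp}
D(v)\le C(\|x-x^*\|+\sigma(v))^{1/p}\quad\text{near }v^*.
\end{equation}

Let $\F:=\{\lambda\in\K^*;\ \ip{\lambda}{G^*}=0\}$. Its elements have the form $(y,\diag(O,U))$ with $U\succeq O$, and $\sigma(x^*,\lambda)=\|\nabla_xL(x^*,\lambda)\|$ on $\F$. Apply \eqref{hat} at $x=x^*$ with $\lambda$ near $\lambda^*$. Since $X^*\widehat Z=(X^*-\widehat W)\widehat Z$, the blocks $\widehat Z_{11}$ and $\widehat Z_{12}$ are $\OO(\sigma(x^*,\lambda))$. Thus $\dist(\lambda,\F)\le C\sigma(x^*,\lambda)$, and it suffices to verify EB$(p)$ for $\lambda\in\F$.

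Consider the affine space
\[
\mathcal L:=\{U\in\S^{d_0};\ \nabla_xL(x^*,y,\diag(O,U))=0\text{ for some }y\},\qquad d_0:=d-\rank X^*.
\]
Facial reduction \cite{BoWo81} produces a chain of faces $\S^{d_0}_+=F_0\supsetneq\dots\supsetneq F_j$ that ends at the smallest face containing $\mathcal L\cap\S^{d_0}_+$. Here $F_i=F_{i-1}\cap V_i^\perp$, where $V_i\in F_{i-1}^*$ is orthogonal to every element of $\mathcal L$. The \emph{singularity degree} $\sd$ is the least possible $j$. Every step lowers the maximal rank in the face, so
\begin{equation}\label{gap}
\sd\le d-\rank X^*-\max\{\rank Z;\ (y,Z)\in\M\}.
\end{equation}
Sturm's error bound \cite[Theorem~3.3]{St00} gives $\dist(U,\mathcal L\cap\S^{d_0}_+)\le C\dist(U,\mathcal L)^{2^{-\sd}}$ on every bounded subset of $\S^{d_0}_+$.

\begin{proposition}\label{pr:sturm}
Condition {\rm EB}$(2^{\sd})$ always holds.
\end{proposition}

\begin{proof}
Let $\lambda=(y,\diag(O,U))\in\F$ be near $\lambda^*$, and put $b:=\|\nabla_xL(x^*,\lambda)\|$. The equation defining $\mathcal L$ is affine in $(y,U)$, so $\dist(U,\mathcal L)\le Cb$. Sturm's bound yields $\bar U\in\mathcal L\cap\S^{d_0}_+$ with $\|U-\bar U\|\le Cb^{2^{-\sd}}$. The linear system $\nabla_xL(x^*,\bar y,\diag(O,\bar U))=0$ in $\bar y$ is consistent, so it has a solution with $\|\bar y-y\|\le C(b+\|U-\bar U\|)$.
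\end{proof}

\section{Stabilized SQSDP method}\label{sec:method}

Let $v=(x,\lambda)$ satisfy $\sigma:=\sigma(v)>0$, and let $H\in\S^n$ approximate $\nabla^2_{xx}L(v)$. In our notation, the stabilized subproblem of \cite{Ya22} is
\[
\mathrm P(v,H)\qquad
\begin{aligned}
&\mathop{\rm minimize}_{\xi\in\R^n,\ \zeta\in\R^m\times\S^d}&&\ip{\nabla f(x)}{\xi}+\tfrac12\ip{H\xi}{\xi}+\tfrac{\sigma}{2}\|\zeta\|^2\\
&\text{subject to}&&G(x)+G'(x)\xi+\sigma(\zeta-\lambda)\in\K.
\end{aligned}
\]
A stationary point $(\xi,\lambda^+)$ of this problem defines the new iterate $v^+=(x+\xi,\lambda^+)$. The stationarity conditions are
\begin{equation}\label{sub}
\begin{gathered}
\nabla f(x)+H\xi-G'(x)^*\lambda^+=0,\\
W^+:=G(x)+G'(x)\xi+\sigma(\lambda^+-\lambda)\in\K,\qquad\lambda^+\in\K^*,\qquad\ip{\lambda^+}{W^+}=0.
\end{gathered}
\end{equation}
In particular, $(v^+,W^+)$ is a complementary pair. We denote its quantities \eqref{rsE} by $e_+,r_+,s_+,E_+$.

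\begin{algorithm}[Stabilized SQSDP method of \cite{Ya22}]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Choose $v_0$ and set $k:=0$.
\item[Step 1.] Compute $\sigma_k:=\sigma(v_k)$. Stop if $\sigma_k=0$.
\item[Step 2.] Choose $H_k$ and compute a stationary point $(\xi_k,\lambda_{k+1})$ of $\mathrm P(v_k,H_k)$.
\item[Step 3.] Set $v_{k+1}:=(x_k+\xi_k,\lambda_{k+1})$, increase $k$ by one, and return to Step 1.
\end{description}
\end{algorithm}

The subproblem may be nonconvex, so remote stationary points must be excluded. The analysis in \cite{Ya22} selects a minimizer subject to $\|\xi\|\le\nu$ for a small $\nu$. We allow any stationary point that gives an iterate in a fixed neighborhood of $v^*$.

\begin{remark}
The usual local analysis rests on the estimate $D(v)\le C\sigma(v)$, which is unavailable here. We instead regard the multiplier update as an inexact proximal step. This viewpoint goes back to Rockafellar \cite{Ro76} for multiplier methods, and their connection with stabilized SQP was pointed out by Hager \cite{Ha99}. Two difficulties remain. The linearization error divided by $\sigma_k$ can be as large as $D(v_k)$, and the subproblem has no convexity from which to obtain a monotone merit function. Proposition~\ref{pr:mono} overcomes both by comparing each multiplier with earlier ones and applying a packing argument.
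\end{remark}

\section{Local convergence of Algorithm~\ref{alg}}\label{sec:local}

From now on we assume only the following.
\begin{description}
\item[(A1)] The SOSC holds at $v^*$.
\item[(A2)] The second derivatives of $f$, $g$ and $X$ are Lipschitz continuous near $x^*$.
\end{description}
We begin with consequences of the SOSC, obtained by the standard limiting argument of second-order theory \cite{BoSh00}.

\begin{lemma}\label{le:limit}
Let $\tau_j:=\|h_j\|>0$, $\tau_j\to0$ and $h_j/\tau_j\to h$. Let $W_j\in\K$ and $\mu_j\in\K^*$ satisfy $\mu_j\to\lambda^*$ and
\[
W_j=G^*+G'(x^*)h_j+o(\tau_j),\qquad\ip{\mu_j}{G^*}=o(\tau_j^2),\qquad\ip{\mu_j}{W_j}=\OO(\tau_j^2).
\]
Then $h\in\mathcal C$ and $\liminf_j\ip{\mu_j}{W_j}/\tau_j^2\ge\frac12\mathcal H(h)$.
\end{lemma}

\begin{proof}
Since $(W_j-G^*)/\tau_j\to G'(x^*)h$, we have $g'(x^*)h=0$ and $X'(x^*)h\in\mathcal T$. Moreover,
\[
\ip{\nabla f(x^*)}{h}=\ip{\lambda^*}{G'(x^*)h}=\lim_j\ip{\mu_j}{W_j-G^*}/\tau_j=0.
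\]
Thus $h\in\mathcal C$. Omit the index $j$, and let $U\succeq O$ be the matrix part of $\mu$. From $\ip{U_{11}}{X^*_{11}}=o(\tau^2)$ we get $U_{11}=o(\tau^2)$, and hence $U_{12}=o(\tau)$. Also $W_{12}=\OO(\tau)$ and $W_{22}\succeq W_{21}W_{11}^{-1}W_{12}$. Therefore
\[
\ip{\mu}{W}\ge\ip{U_{22}}{W_{21}W_{11}^{-1}W_{12}}+o(\tau^2)=\tfrac12\mathcal H(h)\tau^2+o(\tau^2).\qedhere
\]
\end{proof}

For $\mu\in\K^*$, define
\[
\varphi(\mu):=\|\nabla_xL(x^*,\mu)\|^2+\ip{\mu}{G^*}.
\]
This function is nonnegative and vanishes exactly on $\M$. It will be important that $\mu$ in the next lemma need not belong to $\M$.

\begin{lemma}\label{le:key}
There exist $c,C,\nu,\delta>0$ with the following properties.
\begin{itemize}
\item[\rm(a)] If $\|h\|\le2\nu$ and $W\in\K$, then
\[
\tfrac12\ip{Qh}{h}+\ip{\lambda^*}{W}+C\|W-G^*-G'(x^*)h\|^2\ge c\|h\|^2.
\]
\item[\rm(b)] If $(v,W)$ is a complementary pair with $v\in B(v^*,\delta)$ and $\|s\|\le\delta$, then $\varphi(\lambda)\le CE^2$ and
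\begin{equation}\label{key}
cE^2+\ip{s}{\lambda-\mu}\le C(\|r\|^2+\|s\|^2+\varphi(\mu))\qquad\forall\mu\in\K^*\cap B(\lambda^*,\delta).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise there are $h_j\to0$ and $W_j\in\K$ that violate the inequality with $C=j$ and $c=1/j$. Since $\ip{\lambda^*}{W_j}\ge0$, we have $h_j\ne0$, and Lemma~\ref{le:limit} applies along a subsequence with $\mu_j=\lambda^*$. It gives a unit vector $h\in\mathcal C$ with $\ip{Qh}{h}+\mathcal H(h)\le0$, contrary to (A1).

(b) For small $\delta$, the block $W_{11}$ is close to $X^*_{11}$. The equation $WZ=O$ gives
\begin{equation}\label{Z11}
Z_{11}=W_{11}^{-1}W_{12}Z_{22}W_{21}W_{11}^{-1}.
\end{equation}
Hence $\ip{\lambda}{G^*}=\ip{Z_{11}}{X^*_{11}}\le C\|W-G^*\|^2\le CE^2$. Since $\|\nabla_xL(x^*,\lambda)\|\le\|r\|+Ce$, we obtain $\varphi(\lambda)\le CE^2$.

Put $h:=x-x^*$. We have $\ip{s}{\lambda-\mu}=-\ip{\mu}{W}+L(x,\lambda)-L(x,\mu)$. Expand $L(x^*,\lambda)$ around $x$ and $L(x,\mu)$ around $x^*$. As $(v,\mu)\to(v^*,\lambda^*)$, this gives
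\begin{equation}\label{identity}
\begin{aligned}
\ip{s}{\lambda-\mu}={}&-\ip{\mu}{W}-\ip{\lambda}{G^*}-\ip{Qh}{h}\\
&+\ip{\mu}{G^*}+\ip{r-\nabla_xL(x^*,\mu)}{h}+o(e^2).
\end{aligned}
\end{equation}
It suffices to prove \eqref{key} with $e$ in place of $E$. If this fails, there are sequences with $v_j\to v^*$, $s_j\to0$, $\mu_j\to\lambda^*$ and
\[
e_j^2/j+\ip{s_j}{\lambda_j-\mu_j}>jb_j,\qquad b_j:=\|r_j\|^2+\|s_j\|^2+\varphi(\mu_j).
\]
The right-hand side of \eqref{identity} is at most $C(e_j^2+b_j)$. Thus $e_j>0$ for large $j$, and $b_j=o(e_j^2)$. Using \eqref{identity} again, we get
\[
\ip{\mu_j}{W_j}+\ip{\lambda_j}{G^*}+\ip{Qh_j}{h_j}\le o(e_j^2).
\]
The first two terms are nonnegative, so Lemma~\ref{le:limit} applies along a subsequence with $h_j/e_j\to\bar h$. By \eqref{Z11}, $\ip{\lambda_j}{G^*}/e_j^2\to\frac12\mathcal H(\bar h)$. Hence $\bar h\in\mathcal C$ and $\mathcal H(\bar h)+\ip{Q\bar h}{\bar h}\le0$, contrary to (A1).
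\end{proof}

The following estimate replaces the Lipschitz error bound. A related primal estimate appears in \cite{ZhZh18}, and the last assertion is known; see \cite{MoSa19}.

\begin{theorem}\label{th:eb}
For all $v$ near $v^*$, we have $\|x-x^*\|^2\le C\sigma(v)D(v)$. If {\rm EB}$(1)$ holds, then $D(v)\le C\sigma(v)$ near $v^*$.
\end{theorem}

\begin{proof}
Apply \eqref{key} to the pair in \eqref{hat} with $\mu=\P_\M(\lambda)$. This gives $\|x-x^*\|^2\le C\sigma(v)(\sigma(v)+D(v))$, and \eqref{sigmaD} yields the first assertion. Under EB$(1)$, it then follows from \eqref{EBp} that $D(v)^2\le C\sigma(v)D(v)$.
\end{proof}

Next we show that the subproblem is solvable near $v^*$. We write $\eta:=\|H-\nabla^2_{xx}L(v)\|$.

\begin{proposition}\label{pr:solve}
Let $\nu$ be as in Lemma~\ref{le:key}. If $\sigma(v)>0$, and $\|v-v^*\|$ and $\eta$ are sufficiently small, then $\mathrm P(v,H)$ with the additional constraint $\|\xi\|\le\nu$ has a global minimizer. Every such minimizer $(\xi,\lambda^+)$ is a local minimizer of $\mathrm P(v,H)$, solves \eqref{sub}, and satisfies $\|v^+-v^*\|^2\le C\|v-v^*\|$.
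\end{proposition}

\begin{proof}
The feasible set is nonempty and closed, and the objective is coercive on it. Hence a minimizer exists. Let $W:=G(x)+G'(x)\xi+\sigma(\zeta-\lambda)$ denote the slack of a feasible point $(\xi,\zeta)$. Up to an additive constant, the objective equals
\[
\ip{\nabla_xL(x,\lambda^*)}{\xi}+\tfrac12\ip{H\xi}{\xi}+\ip{\lambda^*}{W}+\tfrac\sigma2\|\zeta-\lambda^*\|^2.
\]
Put $\rho:=\|v-v^*\|$ and $e:=\|x-x^*\|$. The point
\[
\xi^0:=x^*-x,\qquad\zeta^0:=\lambda+\sigma^{-1}(G^*-G(x)-G'(x)\xi^0)
\]
is feasible with slack $G^*$. By Theorem~\ref{th:eb}, $\|\zeta^0-\lambda^*\|\le\rho+Ce^2/\sigma\le C\rho$. Compare it with a minimizer $(\xi,\lambda^+)$ whose slack is $W^+$, and put $h:=\xi-\xi^0=x^+-x^*$. We obtain
\[
\tfrac12\ip{Hh}{h}+\ip{\lambda^*}{W^+}+\tfrac\sigma2\|\lambda^+-\lambda^*\|^2\le C\sigma\rho^2+Ce\|h\|.
\]
Since $W^+-G^*=G'(x)h+\sigma(\lambda^+-\zeta^0)$, we also have
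\[
\|W^+-G^*-G'(x^*)h\|^2\le C(e^2\|h\|^2+\sigma^2\|\lambda^+-\lambda^*\|^2+\sigma^2\rho^2).
\]
Now $\|h\|\le2\nu$, $\|H-Q\|\le\eta+C\rho$ and $\sigma\le C\rho$. For small $\rho$ and $\eta$, Lemma~\ref{le:key}(a) and Young's inequality therefore give
\[
\|h\|^2+\sigma\|\lambda^+-\lambda^*\|^2\le C(\sigma\rho^2+e^2)\le C\sigma\rho.
\]
This proves the estimate and shows that $\|\xi\|<\nu$.

For fixed $\xi$, the optimal $\zeta$ is $\zeta(\xi)=\P_{\K^*}(\lambda-\sigma^{-1}(G(x)+G'(x)\xi))$. This gives the second line of \eqref{sub}. The resulting function of $\xi$ is continuously differentiable with gradient $\nabla f(x)+H\xi-G'(x)^*\zeta(\xi)$, which gives the first line.
\end{proof}

We now estimate one step. Put $t:=\|\lambda^+-\lambda\|$ and $e:=\|x-x^*\|$.

\begin{lemma}\label{le:step}
There exist $\delta_1,\widehat\eta,c_1,C_1,C>0$ such that the following holds. Let $v,v^+\in B(v^*,\delta_1)$ satisfy \eqref{sub}, with $\sigma=\sigma(v)>0$ and $\eta\le\widehat\eta$. Then
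\begin{gather}
\|r_+\|\le C(\eta+\|\xi\|+t)\|\xi\|,\qquad\|s_+-\sigma(\lambda^+-\lambda)\|\le C\|\xi\|^2,\label{res}\\
\|v^+-v\|\le C\bigl(D(v)+\eta D(v)^{1/2}\bigr),\label{steplength}
\end{gather}
and, for all $\mu\in\K^*\cap B(\lambda^*,\delta_1)$,
\begin{equation}\label{fejer}
\begin{aligned}
&c_1E_+^2+\sigma\bigl(\|\lambda^+-\mu\|^2-\|\lambda-\mu\|^2+\tfrac12t^2\bigr)\\
&\qquad\le C_1e^2\bigl(\|\lambda^+-\mu\|+\eta^2+t^2+e^2\bigr)+C_1\varphi(\mu).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sub},
\[
r_+=\nabla_xL(x+\xi,\lambda^+)-\nabla_xL(x,\lambda^+)-H\xi,\qquad
s_+-\sigma(\lambda^+-\lambda)=G(x)+G'(x)\xi-G(x+\xi).
\]
Taylor's theorem and (A2) give \eqref{res}. For small $\delta_1$ we may apply \eqref{key} to $(v^+,W^+)$. Together with \eqref{res}, it yields
\[
cE_+^2+2\sigma\ip{\lambda^+-\lambda}{\lambda^+-\mu}
\le C\|\xi\|^2\bigl(\|\lambda^+-\mu\|+\eta^2+t^2+\|\xi\|^2\bigr)+C\sigma^2t^2+C\varphi(\mu).
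\]
Here $2\ip{\lambda^+-\lambda}{\lambda^+-\mu}=\|\lambda^+-\mu\|^2-\|\lambda-\mu\|^2+t^2$ and $\|\xi\|^2\le2e^2+2E_+^2$. For small $\delta_1$ and $\widehat\eta$, the term $C\sigma^2t^2$ and the terms containing $E_+$ are absorbed by the left-hand side. This proves \eqref{fejer}.

Finally, take $\mu=\P_\M(\lambda)$, and write $D=D(v)$ and $u=\|\lambda^+-\mu\|$. Divide \eqref{fejer} by $\sigma$ and use Theorem~\ref{th:eb} to get
\[
c_1E_+^2/\sigma+u^2+\tfrac12t^2\le D^2+CD(u+\eta^2+t^2+D^2).
\]
After reducing $\delta_1$, we obtain $E_+^2/\sigma+t^2\le C(D^2+\eta^2D)$. Since $\sigma$ is bounded and $\|\xi\|\le D+E_+$, this proves \eqref{steplength}.
\end{proof}

The next lemma is an elementary packing argument of the kind used for the Besicovitch covering theorem. Its hypothesis is a discrete form of the self-contractedness of \cite{DaLeSa10}, with the reference point in the past.

\begin{lemma}\label{le:pack}
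For every Euclidean space there is an integer $N$ with the following property. If distinct points $P_1,\dots,P_J$ satisfy $\|P_l-P_i\|\le\|P_j-P_i\|$ whenever $i<j<l$, then $J\le N$.
\end{lemma}

\begin{proof}
Cover the unit sphere by $N_0$ sets, in each of which any two vectors have inner product at least $0.9$. Put $N:=2N_0+1$ and suppose that $J>N$. Translate so that $P_J=0$, and let $\rho_i:=\|P_i\|$. There are $i<j<l<J$ such that the directions of $P_i,P_j,P_l$ lie in one set. Then
\[
\rho_i^2=\|P_J-P_i\|^2\le\|P_j-P_i\|^2\le\rho_j^2-1.8\rho_i\rho_j+\rho_i^2.
\]
Hence $\rho_j\ge1.8\rho_i$ and $\|P_j-P_i\|\le\rho_j$. In the same way, $\rho_l\ge1.8\rho_j$. It follows that $\|P_l-P_i\|\ge\rho_l-\rho_i\ge(1.8-1/1.8)\rho_j>\|P_j-P_i\|$, a contradiction.
\end{proof}

Fix $p\ge1$ such that EB$(p)$ holds. Along the iteration, write
\[
D_k:=D(v_k),\qquad t_k:=\|\lambda_{k+1}-\lambda_k\|,\qquad\eta_k:=\|H_k-\nabla^2_{xx}L(v_k)\|.
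\]
For $k\ge1$, let $e_k,r_k,s_k,E_k$ belong to the complementary pair $(v_k,W_k)$ produced by the preceding step. Near $v^*$, \eqref{sigmars} and \eqref{EBp} give
\begin{equation}\label{DE}
\sigma_k\le CE_k,\qquad D_k\le CE_k^{1/p}.
\end{equation}
The central fact of our analysis is that $E_k$ can never grow by more than a fixed factor, however many steps are taken.

\begin{proposition}\label{pr:mono}
There exist $M,C>0$, $\delta_2\in(0,\delta_1]$ and $\bar\eta\in(0,\widehat\eta]$ with the following property. If $v_0,\dots,v_l\in B(v^*,\delta_2)$ are generated by Algorithm~\ref{alg} with all $\eta_j\le\bar\eta$, then
\begin{equation}\label{mono}
E_l\le ME_k,\qquad\|v_l-v_k\|\le CE_k^{1/(2p)}\qquad(1\le k\le l).
\end{equation}
If in addition $\eta_j\le\beta D_j$ for all $j$, then $\|v_l-v_k\|\le C_\beta E_k^{1/p}$, where $C_\beta$ is independent of $k$ and $l$.
\end{proposition}

\begin{proof}
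By Lemma~\ref{le:key}(b), we can fix $\gamma\ge2$, independently of $\delta_2$ and $\bar\eta$, such that $C_1\varphi(\lambda_i)\le\frac14c_1\gamma^2E_i^2$ for all $i\ge1$. Put $M:=\gamma^N$, where $N$ is given by Lemma~\ref{le:pack} for $\R^m\times\S^d$. Next choose $\delta_2$ and $\bar\eta$ so small that \eqref{DE} holds and
\[
C_1\bigl(\|\lambda_{j+1}-\mu\|+\eta_j^2+t_j^2+e_j^2\bigr)\le\frac{c_1}{16M^2}\qquad\forall\mu\in B(\lambda^*,\delta_2).
\]
Call step $j\ge1$ \emph{slow} if $E_{j+1}\ge E_j/(2M)$, and \emph{fast} otherwise. For a slow step, the first term on the right of \eqref{fejer} is at most $\frac14c_1E_{j+1}^2$. Hence a slow step satisfies
\begin{equation}\label{slow}
\|\lambda_{j+1}-\mu\|^2+\frac{c_1E_{j+1}^2}{2\sigma_j}\le\|\lambda_j-\mu\|^2
\end{equation}
in each of the following two cases:
\[
\text{(i) }\mu\in\M\cap B(\lambda^*,\delta_2);\qquad\text{(ii) }\mu=\lambda_i\text{ with }i\ge1\text{ and }\gamma E_i\le E_{j+1}.
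\]
Note that $E_j>0$ for $1\le j<l$, because $\sigma_j>0$. If $E_{j+1}\ge\gamma E_j$, then step $j$ is slow and \eqref{slow} holds with $\mu=\lambda_j$, which is impossible. Thus $E_{j+1}<\gamma E_j$ for $1\le j<l$.

Fix $k$, and suppose that there is a first index $l'\in(k,l]$ with $E_{l'}>ME_k$. For $i=0,\dots,N$, let $k_i$ be the last index $j\in[k,l']$ with $E_j\le\gamma^iE_k$. Then $k_i<l'$ and $E_{k_i}>E_{k_i+1}/\gamma>\gamma^{i-1}E_k$. Consequently,
\[
k_0<k_1<\dots<k_N<l'.
\]
Every step $j\in[k_0,l')$ is slow, because $E_{j+1}>E_k\ge E_j/M$. For $i<N$ and $j\in[k_{i+1},l')$, we also have $E_{j+1}>\gamma^{i+1}E_k\ge\gamma E_{k_i}$. By case (ii), $\|\lambda_j-\lambda_{k_i}\|$ is strictly decreasing in $j$ on $[k_{i+1},l']$. In particular, it is positive on $[k_{i+1},l')$. So $\lambda_{k_0},\dots,\lambda_{k_N}$ are $N+1$ distinct points that satisfy the hypothesis of Lemma~\ref{le:pack}. This contradiction proves that $E_j\le ME_k$ whenever $1\le k\le j\le l$.

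Let $j_1<j_2<\cdots$ be the fast steps in $[k,l)$. What we have just proved gives
\begin{equation}\label{fast}
E_{j_1}\le ME_k,\qquad E_{j_{i+1}}\le ME_{j_i+1}<\tfrac12E_{j_i}.
\end{equation}
By \eqref{steplength} and \eqref{DE}, $t_j\le CE_j^{1/(2p)}$. Put $\mu:=\P_\M(\lambda_k)$. By case (i), slow steps do not increase the distance to $\mu$. Therefore
\[
\|\lambda_l-\mu\|\le D_k+\sum_it_{j_i}\le CE_k^{1/(2p)}.
\]
Together with $\|\lambda_k-\mu\|\le D_k$ and $\|x_l-x_k\|\le(1+M)E_k$, this proves \eqref{mono}. If $\eta_j\le\beta D_j$, then $t_j\le C_\beta E_j^{1/p}$, and the same argument proves the last assertion.
\end{proof}

Call step $k$ \emph{admissible} if $\eta_k\le\bar\eta$ and $v_{k+1}\in B(v^*,\delta_1)$. For $v_k$ near $v^*$ and $\eta_k\le\bar\eta$, the minimizers in Proposition~\ref{pr:solve} give admissible steps. We can now state the main theorem.

\begin{theorem}\label{th:main}
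Suppose that {\rm(A1)} and {\rm(A2)} hold. Let $p\ge1$ be any exponent for which {\rm EB}$(p)$ holds, for example $p=2^{\sd}$. There exists $\delta_0>0$ such that, for $v_0\in B(v^*,\delta_0)$ and any matrices with $\eta_k\le\bar\eta$, Algorithm~\ref{alg} with admissible steps is well defined. It either stops at a point of $\{x^*\}\times\M$ or converges to a point $\bar v\in\{x^*\}\times\M$. In the second case, the following statements hold.
\begin{itemize}
\item[\rm(a)] If $p=1$ and $\eta_k\to0$, then $D_{k+1}=o(D_k)$. If $p=1$ and $\eta_k=\OO(D_k)$, then $\|v_{k+1}-\bar v\|=\OO(\|v_k-\bar v\|^2)$.
\item[\rm(b)] If $p<3$ and $\eta_k=\OO(D_k)$, then $v_k\to\bar v$ with R-order at least
\[
q(p):=\frac{1+\sqrt{8p^2+4p-3}}{4p-2}>1.
\]
\item[\rm(c)] Let $\eta_k=\OO(D_k)$. If $p=3$, the convergence is R-linear. If $p>3$, then $\|v_k-\bar v\|=\OO(k^{-1/(p-3)})$.
\end{itemize}
\end{theorem}

\begin{proof}
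By Proposition~\ref{pr:solve} and \eqref{steplength}, every sufficiently small $\delta_3\in(0,\delta_2]$ has two properties: an admissible step exists from each non-KKT point of $B(v^*,\delta_3)$, and every such step ends in $B(v^*,\delta_2)$. By \eqref{res} and \eqref{steplength}, $v_1\to v^*$ and $E_1\to0$ as $v_0\to v^*$, uniformly over admissible steps. Choose $\delta_0\le\delta_3$ so that $\|v_1-v^*\|+CE_1^{1/(2p)}\le\delta_3$, with $C$ from \eqref{mono}. If $v_0,\dots,v_{l-1}\in B(v^*,\delta_3)$, then $v_l\in B(v^*,\delta_2)$, and \eqref{mono} with $k=1$ gives $v_l\in B(v^*,\delta_3)$. By induction, the algorithm is well defined and stays in this ball. If it stops, Theorem~\ref{th:eb} shows that $x_k=x^*$.

Assume that it does not stop. If $\inf_kE_k>0$, then there are only finitely many fast steps by \eqref{fast}. By \eqref{slow}, every later step decreases $\|\lambda_k-\lambda^*\|^2$ by at least a fixed positive amount, which is impossible. Hence $\inf_kE_k=0$. It now follows from \eqref{mono} that $E_k\to0$ and that $\{v_k\}$ is a Cauchy sequence. Its limit $\bar v$ lies in $\{x^*\}\times\M$ by \eqref{DE}. In the rest of the proof, constants may depend on the sequence.

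(a) We have $\|\xi_k\|\le D_k+D_{k+1}$. Hence Theorem~\ref{th:eb}, \eqref{sigmaD}, \eqref{sigmars} and \eqref{res} give
\begin{equation}\label{onestep}
D_{k+1}\le C\sigma_{k+1}\le C(\eta_k+\|v_{k+1}-v_k\|)(D_k+D_{k+1}).
\end{equation}
This proves the first assertion. If $\eta_k=\OO(D_k)$, then $\|v_{k+1}-v_k\|\le CD_k$ by \eqref{steplength}, and so $D_{k+1}\le CD_k^2$. For large $k$ it follows that
\[
\|v_{k+1}-\bar v\|\le C\sum_{j>k}D_j\le CD_k^2\le C\|v_k-\bar v\|^2.
\]

For (b) and (c), put $a_k:=E_k^{1/p}$. Proposition~\ref{pr:mono}, \eqref{steplength} and \eqref{DE} show that
\[
\|v_k-\bar v\|+D_k+\eta_k+t_k\le Ca_k,\qquad\|\xi_k\|+\sigma_k\le Ca_k^p.
\]
Then \eqref{res} and \eqref{sigmars} yield, for $k\ge1$,
\begin{equation}\label{rates}
\|r_{k+1}\|\le Ca_k^{p+1},\qquad\|s_{k+1}\|\le C(\sigma_ka_k+a_k^{2p}),\qquad\sigma_{k+1}\le Ca_k^{p+1}.
\end{equation}

(b) Apply \eqref{key} at $v_{k+1}$ with $\mu=\P_\M(\lambda_{k+1})$. This gives $E_{k+1}^2\le C(\|r_{k+1}\|^2+\|s_{k+1}\|a_{k+1})$. Insert \eqref{rates}, using its last inequality at the preceding index to bound $\sigma_k$. We get
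\[
a_{k+1}^{2p}\le C\bigl(a_k^{2p+2}+(a_{k-1}^{p+1}a_k+a_k^{2p})a_{k+1}\bigr).
\]
If $a_{k+1}\ge a_k^2$, then $a_k^{2p+2}\le a_k^{2p}a_{k+1}$. Otherwise $a_{k+1}^{2p-1}\le a_k^{4p-2}\le a_k^{2p}$ for large $k$. In both cases,
\[
a_{k+1}^{2p-1}\le C\max\{a_{k-1}^{p+1}a_k,\ a_k^{2p}\}.
\]
Since $p<3$, both $p+2$ and $2p$ exceed $2p-1$. Hence, for a sufficiently large constant $A$, the numbers $u_k:=-\log(Aa_k)$ satisfy
\[
(2p-1)u_{k+1}\ge\min\{(p+1)u_{k-1}+u_k,\ 2pu_k\}
\]
for large $k$. The number $q=q(p)$ is the positive root of $(2p-1)\theta^2-\theta-(p+1)$. This polynomial equals $p-3<0$ at $\theta=1$ and $p-1\ge0$ at $\theta=2p/(2p-1)$. Thus $1<q\le2p/(2p-1)$. Since $u_k\to\infty$, we can choose $c>0$ so that $u_k\ge cq^k$ at two consecutive large indices. The last display propagates this bound to all later indices, which proves (b).

(c) Let $b_i:=2^{-i}E_1$, and let $k_i$ be the first index $k\ge1$ with $E_k\le b_i$. For $k_i\le j<k_{i+1}$ we have $b_i/2<E_j\le Mb_i$. Hence every step $j$ with $k_i<j\le k_{i+1}-2$ is slow, and it has $\sigma_j\le Cb_i^{1+1/p}$ by \eqref{rates}. Summing \eqref{slow} over these steps with $\mu=\P_\M(\lambda_{k_i+1})$ gives
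\[
(k_{i+1}-k_i-2)\,b_i^{1-1/p}\le CD_{k_i+1}^2\le Cb_i^{2/p}.
\]
Thus $k_{i+1}-k_i\le2+Cb_i^{-(p-3)/p}$. It follows that $k_{i+1}\le C(i+1)$ if $p=3$, and $k_{i+1}\le Cb_i^{-(p-3)/p}$ if $p>3$. Since $\|v_k-\bar v\|\le Cb_i^{1/p}$ for $k_i\le k<k_{i+1}$, both rates follow.
\end{proof}

Combining Theorem~\ref{th:main} with Proposition~\ref{pr:sturm} and \eqref{gap} gives conditions that involve only ranks.

\begin{corollary}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and run Algorithm~\ref{alg} with admissible steps from a point near $v^*$, with $\eta_k=\OO(D_k)$. If some $(y,Z)\in\M$ satisfies $\rank X^*+\rank Z=d$, the convergence is Q-quadratic. If some $(y,Z)\in\M$ satisfies $\rank X^*+\rank Z\ge d-1$, the R-order is at least $q(2)=(1+\sqrt{37})/6$. The multiplier $(y,Z)$ need not be close to $\lambda^*$.
\end{corollary}

\begin{remark}
Under the SRCQ and the SOSC, we have $\M=\{\lambda^*\}$, and \cite[Theorem~1]{Ya22} states that $\|v-v^*\|\le C\sigma(v)$ near $v^*$. So EB$(1)$ holds and $D_k=\|v_k-v^*\|$. In \cite{Ya22}, $H_k=H(v_k)$ with $H(v)\to Q$ as $v\to v^*$, or with $H(v)-Q=\OO(\|v-v^*\|)$. For small $\delta_3$, these hypotheses give $\eta_k\le\bar\eta$, together with $\eta_k\to0$ or $\eta_k=\OO(D_k)$, respectively. Theorem~\ref{th:main}(a) therefore contains the main theorem of \cite{Ya22}.
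\end{remark}

\section{Sharpness of the convergence results}\label{sec:sharp}

Throughout this section the Hessian is exact: $H=\nabla^2_{xx}L(v)$.

\subsection{Necessity of calmness for the quadratic estimate}

\begin{theorem}\label{th:calm}
Under {\rm(A1)} and {\rm(A2)}, {\rm EB}$(1)$ holds if and only if there is $C>0$ such that every non-KKT point $v$ near $v^*$ has an admissible step with $D(v^+)\le CD(v)^2$.
\end{theorem}

\begin{proof}
Under EB$(1)$, the estimate follows from \eqref{steplength} and \eqref{onestep}, whose derivation involves only one step and has uniform constants.

Conversely, take $\lambda\in\F\setminus\M$ near $\lambda^*$ and put $v:=(x^*,\lambda)$. Then $\sigma=\|\nabla_xL(v)\|$ and $\varphi(\lambda)=\sigma^2$. Let $v^+$ be a step as in the statement. Inequality \eqref{fejer} with $\mu=\lambda$ and $e=0$ gives $\|\xi\|\le C\sigma$. By complementarity, $\ip{W^+-G^*}{\lambda^+-\lambda}\le0$. Hence \eqref{sub} yields
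\[
\sigma t^2\le-\ip{G'(x^*)\xi}{\lambda^+-\lambda}=-\ip{\nabla_xL(v)+H\xi}{\xi}\le C\sigma\|\xi\|,
\]
that is, $t^2\le C\|\xi\|$. Next apply \eqref{key} at $v^+$ with $\mu=\P_\M(\lambda^+)$, and use \eqref{res}. Since $v^+\to v^*$ as $\lambda\to\lambda^*$, the terms containing $\|\xi\|^2$ on the right can be absorbed. We obtain
\[
\|\xi\|^2\le C\bigl(\sigma^2t^2+\sigma tD(v^+)\bigr).
\]
The hypothesis gives $t\ge D(v)-D(v^+)\ge D(v)/2$, and so $D(v^+)\le Ct^2$. Altogether $t^4\le C(\sigma^2t^2+\sigma t^3)$, whence $t\le C\sigma$. Thus $\dist(\lambda,\M)\le2t\le C\sigma$ for $\lambda\in\F$ near $\lambda^*$, which proves EB$(1)$.
\end{proof}

\subsection{Problems of singularity degree one and two}

For $d\in\{2,3\}$, consider \eqref{NSDP} with $n=d$ and no equality constraints. Write $x=(u,w)$ if $d=2$, and $x=(u,\tilde u,w)$ if $d=3$. Let $f(x):=u+\frac12\|x\|^2$, and let $X(x)$ be, respectively,
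\begin{equation}\label{example}
\begin{bmatrix}u&w^2/4\\ w^2/4&w\end{bmatrix},\qquad
\begin{bmatrix}u&w^2/4&-\tilde u/2\\ w^2/4&\tilde u&0\\ -\tilde u/2&0&w\end{bmatrix}.
\end{equation}
Double subscripts now denote matrix entries, and we put $z:=Z_{12}$ and $p:=2^{d-1}$. We have
\[
\nabla_xL(v)=\bigl(1+u-Z_{11},\ \tilde u-Z_{22}+Z_{13},\ (1-z)w-Z_{dd}\bigr).
\]
Here and below, the components and equations for $\tilde u$ are omitted when $d=2$.

The solution is $x^*=0$. Its multiplier system is a short version of Sturm's worst-case example \cite{St00}, and has the unique solution $Z^*=\diag(1,0,\dots,0)$. The Hessian $Q$ is the identity, so (A1) and (A2) hold. The RCQ holds because $X'(0)(1,\dots,1)\succ O$. Finally, $\sd\le d-1$ by \eqref{gap}.

\begin{theorem}\label{th:examples}
For problem \eqref{example}, the subproblem at every non-KKT point near $v^*$ has exactly one stationary point. Every neighborhood of $v^*$ contains an initial point from which Algorithm~\ref{alg} converges to $v^*$ with
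\begin{itemize}
\item[\rm(a)] $\displaystyle\lim_{k\to\infty}\frac{\log\|v_{k+1}-v^*\|}{\log\|v_k-v^*\|}=\frac{1+\sqrt{37}}6$, if $d=2$;
\item[\rm(b)] $\|v_k-v^*\|\asymp k^{-3}$ and $\|x_k-x^*\|\asymp k^{-12}$, if $d=3$.
\end{itemize}
\end{theorem}

In view of Theorem~\ref{th:main}, this also shows that $\sd=d-1$.

To prepare the proof, we eliminate the primal variables. The first line of \eqref{sub} reads
\begin{equation}\label{primal}
u^+=Z^+_{11}-1,\qquad\tilde u^+=Z^+_{22}-Z^+_{13},\qquad(1-z)w^+=Z^+_{dd}+w(z^+-z).
\end{equation}
Let $R(U):=(U_{11}-1)^2$ if $d=2$, and $R(U):=(U_{11}-1)^2+(U_{22}-U_{13})^2$ if $d=3$. Define
\[
\Psi(U):=\frac12R(U)+\frac{(U_{dd}+w(U_{12}-z))^2}{2(1-z)}-\frac12w^2U_{12}+\frac\sigma2\|U-Z\|^2.
\]
Under \eqref{primal}, direct differentiation gives $\nabla\Psi(Z^+)=W^+$. The second line of \eqref{sub} therefore says that $Z^+$ minimizes the strongly convex function $\Psi$ over $\S^d_+$. So $v^+$ is unique and depends continuously on $v$, as long as $z<1$ and $\sigma(v)>0$. By Proposition~\ref{pr:solve}, this step is admissible near $v^*$.

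Let $S\in\S^d$ have ones at positions $(1,2)$ and $(2,1)$ and zeros elsewhere. We consider points that satisfy
\begin{equation}\label{region}
z>0,\qquad\|x\|\le z,\qquad|w|\le2z^p,\qquad\|Z-Z^*-zS\|\le2z^2.
\end{equation}
For these points, $\|v-v^*\|\asymp z$. All asymptotic estimates below are uniform as $z\to0$. Let $V(\tau):=bb^\top$, where $b=(1,\tau)^\top$ if $d=2$ and $b=(1,\tau,\tau^2)^\top$ if $d=3$.

\begin{lemma}\label{le:example}
Suppose that \eqref{region} holds and $0<\sigma\le z^{2p-3}$. Let $\widehat z\in(0,z)$ be the minimizer of $\chi(\tau):=\frac12\tau^{2p}+\sigma(\tau-z)^2$ over $\R$. Then the three quantities
\begin{equation}\label{three}
\chi(z^+)-\chi(\widehat z),\qquad R(Z^+),\qquad(Z^+_{dd})^2-(z^+)^{2p}
\end{equation}
are $\OO(z^{2p+1})$. Moreover,
\begin{equation}\label{next}
w^+=Z^+_{dd}+\OO(z^{p+1}),\qquad\sigma(v^+)=|w^+-w|\,|z^+-z|+\OO(z^{2p}+\sigma z).
\end{equation}
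\end{lemma}

\begin{proof}
We have $R(V(\widehat z))=0$, $V(\widehat z)_{dd}=\widehat z^{\,p}$ and $\|V(\widehat z)-Z\|^2=2(\widehat z-z)^2+\OO(z^4)$. Since $\chi(\widehat z)\le\chi(z)=\frac12z^{2p}$,
\begin{equation}\label{upper}
\Psi(Z^+)\le\Psi(V(\widehat z))=\chi(\widehat z)+\OO(z^{2p+1})=\OO(z^{2p}).
\end{equation}
By \eqref{steplength}, $\|Z^+-Z\|=\OO(z)$, and in particular $z^+=\OO(z)$. Hence \eqref{upper} implies $R(Z^+)=\OO(z^{2p})$ and $Z^+_{dd}=\OO(z^p)$. It follows that
\begin{equation}\label{lower}
\Psi(Z^+)\ge\chi(z^+)+\tfrac12R(Z^+)+\tfrac12\bigl((Z^+_{dd})^2-(z^+)^{2p}\bigr)-Cz^{2p+1}.
\end{equation}
Positive semidefiniteness gives $(z^+)^2\le Z^+_{11}Z^+_{22}$. For $d=2$, this yields $(z^+)^2\le Z^+_{22}+Cz^4$. For $d=3$, we also have $Z^+_{22}\le(Z^+_{11}Z^+_{33})^{1/2}+Cz^4$, so $(z^+)^2\le(Z^+_{33})^{1/2}+Cz^4$. In both cases, the third quantity in \eqref{three} is at least $-Cz^{2p+2}$. The other two are nonnegative. Comparing \eqref{upper} with \eqref{lower} proves the first assertion.

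The estimate for $w^+$ follows from \eqref{primal}. The same equations show that all components of $r_+$ vanish except the last, which equals $-(w^+-w)(z^+-z)$. Also $s_+=\sigma(Z^+-Z)-\frac14(w^+-w)^2S$. The bounds $\|r_+\|\le\sigma(v^+)\le\|r_+\|+3\|s_+\|$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}]
Uniqueness was shown above. For small $z>0$ and $0\le u\le z^2$, take the initial point with $Z=V(z)$, $\tilde u=0$ and $w=z^p/(1-z)$. It satisfies \eqref{region}, and $\|\nabla_xL(v)\|=u$. The matrix $W=w\,aa^\top$, where $a=(-z,1)^\top$ if $d=2$ and $a=(-z^2,0,1)^\top$ if $d=3$, is complementary to $Z$. Hence \eqref{sigmars} gives
\begin{equation}\label{initial}
u\le\sigma(v_0)\le4u+Cz^{3p/2}.
\end{equation}

(a) Let $d=2$, and define $\omega$ by $\sigma=z^\omega$. We claim that, for small $z$, a step preserves the conditions \eqref{region}, $w\ge z^2/2$ and $\omega\in[2.4,2.7]$. By \eqref{initial}, they hold initially if $u=z^{5/2}$.

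The equation $\chi'(\widehat z)=0$ is $\widehat z^{\,3}=\sigma(z-\widehat z)$. Thus $\widehat z=o(z)$ and $\widehat z=z^{(1+\omega)/3}(1+o(1))$. Since $4(1+\omega)/3\le74/15<5$, we have $z^5=o(\widehat z^{\,4})$. For every $\tau$,
\[
\chi(\tau)-\chi(\widehat z)\ge\tfrac12(\tau-\widehat z)^2(\tau^2+2\tau\widehat z+3\widehat z^{\,2})\ge\widehat z^{\,2}(\tau-\widehat z)^2.
\]
Lemma~\ref{le:example} therefore gives
\[
z^+=z^{(1+\omega)/3}(1+o(1)),\qquad Z^+_{11}-1=o((z^+)^2),
\]
and shows that both $Z^+_{22}$ and $w^+$ equal $(z^+)^2(1+o(1))$. So \eqref{region} and the lower bound on $w$ are preserved. By \eqref{next}, $\sigma(v^+)\asymp z^3$, and hence
\[
\omega^+=\frac9{1+\omega}+o(1).
\]
The map $\omega\mapsto9/(1+\omega)$ sends $[2.4,2.7]$ into its interior, which proves the claim.

This map is also a contraction on that interval. Since $z_k\to0$, the exponents $\omega_k$ converge to its fixed point $(\sqrt{37}-1)/2$. Therefore $\log z_{k+1}/\log z_k\to(1+\sqrt{37})/6$, and (a) follows from $\|v_k-v^*\|\asymp z_k$.

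(b) Let $d=3$, and define $\kappa$ by $\sigma=\kappa z^{17/3}$. Suppose that
\begin{equation}\label{region3}
\text{\eqref{region} holds}\qquad\text{and}\qquad|w-z^4|\le z^{9/2},
\end{equation}
and that $\kappa\in[2,3]$. The equation $\chi'(\widehat z)=0$ is $z-\widehat z=2\widehat z^{\,7}/\sigma$. By Lemma~\ref{le:example}, $\sigma(z^+-\widehat z)^2\le\chi(z^+)-\chi(\widehat z)=\OO(z^9)$, so $z^+-\widehat z=\OO(z^{5/3})$. Hence
\begin{equation}\label{zdec}
z-z^+=\frac2\kappa z^{4/3}(1+o(1)).
\end{equation}
The lemma also shows that $Z^+_{33}$ and $w^+$ equal $(z^+)^4+\OO(z^5)$, and that $u^+$ and $\tilde u^+$ are $\OO(z^{9/2})$. By \eqref{primal} and positive semidefiniteness, $|Z^+_{13}|$ and $Z^+_{22}$ are at most $z^2(1+o(1))$, and $Z^+_{23}=\OO(z^3)$. Thus $\|Z^+-Z^*-z^+S\|\le(\sqrt3+o(1))z^2$, and $v^+$ satisfies \eqref{region3}. Furthermore,
\[
w-w^+=z^4-(z^+)^4+\OO(z^{9/2})=\frac8\kappa z^{13/3}(1+o(1)).
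\]
Substituting this and \eqref{zdec} into \eqref{next} gives
\[
\kappa^+=\frac{16}{\kappa^2}(1+o(1)).
\]
In particular, for small $z$, $\kappa=2$ implies $\kappa^+>3$, and $\kappa=3$ implies $\kappa^+<2$.

Fix a small $z_0$, and regard the iterates as functions of the initial value $u\in[0,3z_0^{17/3}]$. All these initial points satisfy \eqref{region3}. By \eqref{initial}, $\kappa_0<2$ at the left endpoint and $\kappa_0\ge3$ at the right endpoint. So some compact subinterval $I_0$ is mapped by $\kappa_0$ onto $[2,3]$.

Suppose that $I_k$ is a compact interval on which $\kappa_0,\dots,\kappa_k\in[2,3]$, and that $\kappa_k(I_k)=[2,3]$. Then $\kappa_{k+1}$ is continuous on $I_k$ and takes values below $2$ and above $3$. Hence some compact interval $I_{k+1}\subset I_k$ is mapped by $\kappa_{k+1}$ onto $[2,3]$.

Choose $u\in\bigcap_kI_k$. Then $\kappa_k\in[2,3]$, and \eqref{region3} and \eqref{zdec} hold, for all $k$. It follows that $z_{k+1}^{-1/3}-z_k^{-1/3}\asymp1$, so $z_k\asymp k^{-3}$. Finally, $\|v_k-v^*\|\asymp z_k$ and $\|x_k\|\asymp z_k^4$.
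\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that the stabilized SQSDP method of \cite{Ya22} converges locally under the SOSC, with no constraint qualification and no complementarity assumption. Its one-step quadratic estimate is equivalent to calmness of the multiplier mapping. At singularity degree one, its worst-case R-order is exactly $(1+\sqrt{37})/6$. At degree two, it can converge sublinearly. In both examples the rate is limited by the product of the primal and dual steps, which enters the next residual and makes the next stabilization parameter too large.

Two questions remain open. We have not determined the optimal exponent in Theorem~\ref{th:main}(c): at degree two our upper bound is $k^{-1}$, while the example has $k^{-3}$. Also, the slow trajectories start from specially chosen points, and we do not know whether sublinear convergence can occur on an open set of initial points.

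\end{document}
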